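\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title[The price of early vaccination]{The price of early vaccination for a multi-group SIR epidemic with an ICU constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Della Rossa, Freddi and Goreac proved that an SIR epidemic with linear costs and a constraint on intensive care (ICU) capacity is optimally controlled by an early campaign: vaccinate at the maximal rate from the start, then stop. We determine how far this extends to $n$ groups with a common recovery rate $\gamma$ and an arbitrary positive transmission matrix, whose largest cross ratio is $\chi$. On a horizon $T$, every feasible policy can be replaced by an early campaign of no greater cost if the capacity is multiplied by $C(1+\log\chi)^2\min\{\chi^{1/8},n^{1/2},(1+\gamma T)^{1/2}\}$, where $C$ is an absolute constant. This factor is sharp up to powers of $\log\chi$. We construct epidemics, with one vaccination rate for all groups, in which a delayed campaign is feasible while every early campaign exceeds the capacity by a factor of this order.
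\end{abstract}

\maketitle

\section{Introduction}

A vaccination campaign changes both the number of infections and their timing. When hospital capacity is limited, the second effect matters as well as the first.

For the SIR model, Behncke \cite{Behncke} showed that it is optimal to vaccinate at the maximal rate on an initial interval and not at all afterwards. We call such a policy an \emph{early campaign}. Della Rossa, Freddi and Goreac \cite[Theorems 4.8 and 5.7]{DFG} proved that, with linear costs and a long enough horizon, early campaigns remain optimal under an ICU constraint; see also \cite{DF}. Their viability analysis \cite[Theorem 3.5]{DFG} contains two further facts. If doing nothing is feasible, then every policy is feasible. If some policy is feasible, then so is permanent maximal vaccination.

In structured populations, the known results point in the same direction. Penn and Donnelly \cite{PD} proved that greater vaccination effort reduces total infections in multi-group models. Almeida, Ducasse and Paparelli \cite{ADP} proved that, in an age-structured model, deaths are minimized by using the vaccines at once. Moschen and Aronna \cite{MA} obtained bang-bang optimal controls in a metapopulation model. These works concern cumulative outcomes. The peak behaves differently, because outbreaks in different groups can be out of phase (\cite{BG,BCDI}).

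We ask how much of \cite{DFG} survives for the system
\begin{equation}\label{eq:SIR}
\begin{cases}
s_k'=-s_k\,(\beta i)_k-v\,s_k,\\
i_k'=s_k\,(\beta i)_k-\gamma\, i_k,
\end{cases}
\qquad k=1,\dots,n.
\end{equation}
Here $\beta=(\beta_{kj})$ has positive entries, $\gamma>0$, $s_k(0)>0$ for all $k$, and $i(0)\in\R^n_+\setminus\{0\}$. The control $v$ belongs to $\cV:=L^\infty(\R_+;[0,v_M])$, with $v_M>0$. The early campaigns are the controls $v_M1_{[0,t_\star)}$ with $t_\star\in[0,\infty]$. Given $T\in(0,\infty]$, $\lambda_v\ge0$ and $\lambda_i,\rho\in\R^n_+$, the problem is to minimize
\[
J(v):=\int_0^T\lambda_v v(t)+\lambda_i\cdot i(t)\,dt
\qquad\text{subject to}\qquad
P_T(v):=\sup_{0\le t<T}\rho\cdot i(t)\le i_M .
\]
We measure heterogeneity by the \emph{cross ratio}
\[
\chi:=\max_{k,j,k',j'}\frac{\beta_{kj}\,\beta_{k'j'}}{\beta_{kj'}\,\beta_{k'j}}\ \ge1 ,
\]
whose logarithm is the projective diameter of Birkhoff \cite{Birkhoff}. It is unchanged when the susceptibility or the infectivity of a group is rescaled. It equals $1$ exactly when $\beta$ has rank one.

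Our main result (Corollary \ref{cor:main}) concerns the smallest factor $\cK$ by which the capacity must be multiplied, in the worst case, so that every feasible control can be replaced by an early campaign of no greater cost. In the setting of \cite{DFG} this factor is $1$, and it is still $1$ when $\chi=1$. In general,
\[
\frac{c\,\Theta}{\log(1+\Theta)}\le\cK\le C(1+\log\chi)^2\,\Theta,
\qquad
\Theta:=\min\big\{\chi^{1/8},\,n^{1/2},\,(1+\gamma T)^{1/2}\big\}.
\]
In particular, when the number of groups and the horizon are unrestricted, the factor is $\chi^{1/8+o(1)}$. The lower bound holds even if the cost is ignored. The same two bounds govern the two viability statements recalled above.

The exponents have the following heuristic explanation. A chain of $m$ groups, each infecting the next, delivers after $m$ generations a pulse of width $\sqrt m$. A community that meets this pulse has a peak about $\sqrt m$ times higher than one that is infected gradually. The pulse survives as long as the entries of $\beta$ off the chain have relative size at most about $m^{-2}$, which corresponds to $\chi\approx m^4$. Most of the work goes into proving that no other matrix does substantially worse.

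Section \ref{sec:qual} contains comparison properties of the trajectories, and Section \ref{sec:results} states the results. The upper bound is proved in Section \ref{sec:upper}. The proof uses relative entropy inequalities of the kind studied by Michel, Mischler and Perthame \cite{MMP}. It also uses an idea of Aldous and Shepp \cite{AS}, that a Markov chain with small quadratic variation needs many states to travel far. The examples are constructed in Section \ref{sec:lower}.

\smallskip
\textbf{Notation}. Inequalities between vectors or matrices are entrywise. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We set
\[
D:=1+2\log\chi .
\]
A tilde marks the quantities associated with a control $\tilde v$.

\section{Qualitative analysis and comparison of trajectories}\label{sec:qual}

For every $v\in\cV$, system \eqref{eq:SIR} has a unique global nonnegative solution, and each $s_k$ is positive and decreasing. We introduce the \emph{force of infection}, the \emph{exposure} and the \emph{cumulative effort}
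\[
f:=\beta i,\qquad u(t):=\int_0^tf,\qquad V(t):=\int_0^tv .
\]
Then $s_k=s_k(0)e^{-u_k-V}$, every $f_k$ is positive and of class $C^1$, and
\[
f'=A(t)f,\qquad A(t):=\beta S(t)-\gamma\,\mathrm{Id},\qquad S:=\operatorname{diag}(s_1,\dots,s_n).
\]
For $t>0$ we also set $w_k:=f_k/u_k=(\log u_k)'$ and $\omega:=\max_kw_k$.

The vectors $f(t)$ and $u(t)$ lie in the cone $\beta\R^n_+$. By the definition of $\chi$,
\begin{equation}\label{eq:cone}
x_k\,y_l\le\chi\,x_l\,y_k\qquad\text{for all }x,y\in\beta\R_+^n\text{ and all }k,l.
\end{equation}
Thus two nonzero vectors of the cone that agree in one component are within a factor $\chi$ in every component.

We will use Kamke's comparison theorem (see \cite[Chapter 3]{Smith}). Let $F(t,x)$ be continuous and Lipschitz in $x$, with $F_k$ nondecreasing in $x_j$ for $j\ne k$. If $x'\le F(t,x)$, $y'\ge F(t,y)$ and $x(t_0)\le y(t_0)$, then $x\le y$ after $t_0$. We call $z$ a \emph{supersolution} if $z'\ge A(t)z$.

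\begin{lemma}\label{lem:basic}
For every control, the following properties hold.
\begin{enumerate}
\item For every $r\ge0$, the functions $u(\cdot-r)$ and $f(\cdot-r)$ are supersolutions on $(r,\infty)$.
\item The function $\omega$ is nonincreasing, and $\omega\le\chi w_k$ for every $k$.
\item If $0<a<b$ and $u(b)\le e^Du(a)$, then the spectral radius of $\beta S(b)$ is at most $\gamma+D/(b-a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A$ is nonincreasing, so $u'(t)=f(0)+\int_0^tAf\ge A(t)u(t)$. Since $A(t-r)\ge A(t)$, assertion (1) follows.

For $t_0>0$, the supersolution $\omega(t_0)u-f$ is nonnegative at $t_0$, hence also afterwards. Together with \eqref{eq:cone}, this proves (2).

On $[a,b]$ we have $u'\ge A(b)u$. Multiplying by a positive left Perron eigenvector of $\beta S(b)$ and integrating gives (3).
\end{proof}

We say that $\tilde v$ is \emph{ahead of} $v$ if $\tilde V\ge V$ on $\R_+$. To compare two such controls, started from the same state, define $\sigma_k$ by $\sigma_k(u_k(t))=s_k(t)$ and extend it continuously to $\R$ by constants. This function is nonincreasing. Let $\Phi_k(x):=\int_0^x\sigma_k$. The first assertion below is a form of the monotonicity principle of \cite{PD}; we include a proof for the present model.

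\begin{lemma}\label{lem:comp}
Let $\tilde v$ be ahead of $v$. Then
\begin{enumerate}
\item $\tilde u(t)\le u(t)$ and $\int_0^t\tilde i\le\int_0^ti$ for all $t\ge0$;
\item $\tilde s_k\le\sigma_k(\tilde u_k)$ for all $k$;
\item if $\tilde u(a)\le u(a_0)$, then $\tilde u(a+r)\le u(a_0+r)$ for all $r\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_k(t):=\int_0^ts_kf_k$, so that
\begin{equation}\label{eq:u}
u'=f(0)+\beta N-\gamma u .
\end{equation}
Put $\Delta(t):=\max_k\max_{[0,t]}(\tilde u_k-u_k)^+$ and $d_k:=e^{-u_k}-e^{-\tilde u_k}\le\Delta$. Using $\tilde V\ge V$ and integrating by parts, we find
\[
\frac{\tilde N_k(t)-N_k(t)}{s_k(0)}\le\int_0^te^{-V}d_k'=e^{-V(t)}d_k(t)+\int_0^tve^{-V}d_k\le\Delta(t).
\]
By \eqref{eq:u}, $\Delta(t)$ is at most a constant times $\int_0^t\Delta$. Hence $\Delta=0$ and $\tilde N\le N$. Since $\int_0^ti=\int_0^te^{-\gamma(t-\tau)}(i(0)+N(\tau))\,d\tau$, this proves (1).

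By (1), $\tilde u_k(t)=u_k(t')$ for some $t'\le t$. As $\tilde V(t)\ge V(t')$, we get $\tilde s_k(t)\le s_k(t')$, which is (2).

Finally, $N_k=\Phi_k(u_k)$, and (2) gives $\tilde N_k\le\Phi_k(\tilde u_k)$. Thus $u'=F(u)$ and $\tilde u'\le F(\tilde u)$ for the autonomous field $F(x):=f(0)+\beta\,(\Phi_k(x_k))_k-\gamma x$. Kamke's theorem gives (3).
\end{proof}

\section{Viability and optimality of early campaigns}\label{sec:results}

\subsection{What survives}
The first theorem bounds the harm that earlier or additional vaccination can do to the peak.

\begin{theorem}[upper bound]\label{thm:upper}
Let $T\in(0,\infty]$ and let $\tilde v$ be ahead of $v$. Then $P_T(\tilde v)\le\Lambda\,P_T(v)$, where $\Lambda=1$ if $\chi=1$, and otherwise
\[
\Lambda=C(1+\log\chi)^2\min\big\{\chi^{1/8},\,n^{1/2},\,(1+\gamma T)^{1/2}\big\}.
\]
\end{theorem}

The proof, given in Section \ref{sec:upper}, applies unchanged to group-dependent vaccination rates with $\tilde V_k\ge V_k$ for every $k$.

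\begin{cor}\label{cor:three}
With $\Lambda$ as above, the following statements hold.
\begin{enumerate}
\item If $P_T(0)\le i_M$, then $P_T(v)\le\Lambda i_M$ for every $v\in\cV$.
\item If $P_T(v)\le i_M$ for some $v\in\cV$, then $P_T(v_M)\le\Lambda i_M$.
\item If $P_T(v)\le i_M$, then the early campaign $\tilde v$ with $t_\star=V(T)/v_M$ satisfies $J(\tilde v)\le J(v)$ and $P_T(\tilde v)\le\Lambda i_M$.
\end{enumerate}
\end{cor}

\begin{proof}
Every control is ahead of $0$, and the constant $v_M$ is ahead of every control. In (3) we may assume that $v=0$ after $T$. Then $\tilde v$ is ahead of $v$ and has the same total effort, so $J(\tilde v)\le J(v)$ by Lemma \ref{lem:comp}(1).
\end{proof}

\subsection{What fails}
The second theorem, proved in Section \ref{sec:lower}, applies to all three statements of Corollary \ref{cor:three}. It shows that none of the exponents $1/8$, $1/2$, $1/2$ can be lowered, even at the price of a higher power of $\log\chi$.

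\begin{theorem}[lower bound]\label{thm:lower}
For every large enough integer $m$, each of the following situations occurs for some instance of \eqref{eq:SIR} and some $i_M>0$, with total population $1$ and
\[
\gamma=1,\qquad\rho=(1,\dots,1),\qquad n\le3m,\qquad\chi\le(1+m^2)^2 .
\]
\begin{enumerate}
\item[(A)] The delayed campaign $\hat v:=v_M1_{[m,\infty)}$ satisfies $P_\infty(\hat v)\le i_M$, but
\[
P_{2m}\big(v_M1_{[0,t_\star)}\big)\ge c\,\frac{\sqrt m}{\log m}\;i_M\qquad\text{for every }t_\star\in[0,\infty].
\]
\item[(B)] $P_\infty(0)\le i_M$, but $P_{2m}(v_M)\ge c\,\dfrac{\sqrt m}{\log m}\;i_M$.
\end{enumerate}
\end{theorem}

Let $n\in\{1,2,\dots,\infty\}$, $\chi\in[1,\infty)$ and $\Gamma\in(0,\infty]$. Consider all instances with at most $n$ groups, cross ratio at most $\chi$, and $\gamma T\le\Gamma$. Let $\cK(n,\chi,\Gamma)$ be the least constant $\cK$ such that, in each of them and for every $v\in\cV$, some early campaign $\tilde v$ satisfies $J(\tilde v)\le J(v)$ and $P_T(\tilde v)\le\cK P_T(v)$.

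\begin{cor}\label{cor:main}
With $\Theta:=\min\{\chi^{1/8},n^{1/2},(1+\Gamma)^{1/2}\}$, we have
\[
\frac{c\,\Theta}{\log(1+\Theta)}\le\cK(n,\chi,\Gamma)\le C(1+\log\chi)^2\,\Theta .
\]
Moreover, $\cK(n,1,\Gamma)=1$, and $\cK(\infty,\chi,\infty)=\chi^{1/8+o(1)}$ as $\chi\to\infty$.
\end{cor}

\begin{proof}
The upper bounds come from Corollary \ref{cor:three}(3). A one-group epidemic with $\beta s(0)\le\gamma$ peaks at time $0$ under every control, so $\cK\ge1$. This settles the lower bound for bounded $\Theta$. For large $\Theta$, apply Theorem \ref{thm:lower}(A) with $m=\lfloor\Theta^2/3\rfloor$ and $T=2m$.
\end{proof}

\section{The upper bound via an adjoint equation}\label{sec:upper}

\subsection{Reduction to slow intervals}
We say that an interval $[a,b]\subset(0,\infty)$ is \emph{slow} for a control if $u(b)\le e^Du(a)$. The next lemma shows that the peak can increase greatly only if some exposure rises abruptly at the end of a slow interval.

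\begin{lemma}\label{lem:red}
Let $T<\infty$ and let $\tilde v$ be ahead of $v$. Suppose that $(b-a)\,\tilde\omega(b)\le M$ whenever $[a,b]\subset(0,T]$ is slow for $\tilde v$. Then $P_T(\tilde v)\le(7M+6)P_T(v)$.
\end{lemma}

\begin{proof}
Put $P:=P_T(v)$ and $G(x):=\sum_k\rho_k\Phi_k(x_k)$. Since $\frac{d}{dt}G(u)=\rho\cdot(i'+\gamma i)$, the function $G(u)$ increases by at most $(1+\gamma r)P$ on any subinterval of $[0,T]$ of length $r$.

Given $t\in(0,T]$, let $a=a(t)\in(0,t)$ be the last time at which $\tilde u(a)\le\tilde u(t)/(2\chi)$. Equality holds in some component, so $\tilde u(t)\le2\chi^2\tilde u(a)$ by \eqref{eq:cone}. Hence $[a,t]$ is slow for $\tilde v$.

Let $a_0\le a$ be the first time at which $u(a_0)\ge\tilde u(a)$. Again equality holds in some component, so $u(a_0)\le\chi\tilde u(a)\le\tilde u(t)/2$. For $t\le t'\le T$, Lemma \ref{lem:comp}(3) gives
\begin{equation}\label{eq:G}
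G(\tilde u(t'))-G(\tilde u(t)/2)\le G(u(a_0+t'-a))-G(u(a_0))\le\big(1+\gamma(t'-a)\big)P .
\end{equation}

Consider the weighted incidence $I:=\sum_k\rho_k\tilde s_k\tilde f_k$. Suppose first that $\gamma(t-a)\ge1$. By Lemma \ref{lem:comp}(2), the monotonicity of $\sigma_k$ and \eqref{eq:G},
\[
I(t)\le\tilde\omega(t)\sum_k\rho_k\,\sigma_k(\tilde u_k(t))\,\tilde u_k(t)
\le2\tilde\omega(t)\big[G(\tilde u(t))-G(\tilde u(t)/2)\big]\le4\gamma MP .
\]
Suppose instead that $\gamma(t-a)<1$. Since $I\le\frac d{dt}G(\tilde u)$, inequality \eqref{eq:G} gives $\int_t^{t'}I\le3P$ whenever $t\le t'\le\min\{T,t+1/\gamma\}$.

Take a subinterval of $[0,T]$ of length at most $1/\gamma$. Split it at the infimum of its times of the second kind, if there are any. The integral of $I$ over it is then at most $(4M+3)P$. Therefore
\[
\rho\cdot\tilde i(t)=e^{-\gamma t}\rho\cdot i(0)+\int_0^te^{-\gamma(t-\tau)}I(\tau)\,d\tau\le P+\frac{4M+3}{1-e^{-1}}\,P\le(7M+6)P.\qedhere
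\]
\end{proof}

The main estimate concerns a single trajectory.

\begin{prop}\label{prop:key}
For every control and every slow interval $[a,b]$,
\[
(b-a)\,\omega(b)\le CD^2\min\big\{\chi^{1/8},\,n^{1/2},\,(1+\gamma(b-a))^{1/2}\big\}.
\]
\end{prop}

\subsection{Entropy estimates}
To prove the proposition, we change time affinely so that $[a,b]$ becomes $[-2,1]$. This multiplies $\beta,\gamma,v,f,w$ by $(b-a)/3$ and leaves $u$ and $\chi$ unchanged. We keep the same symbols, and we have to bound $K:=\omega(1)$. We may assume that
\begin{equation}\label{eq:large}
K\ge C_0D^2
\end{equation}
for a large absolute constant $C_0$, since otherwise there is nothing to prove.

By slowness, $\int_{-2}^1w_k\le D$ for every $k$. Lemma \ref{lem:basic}(2) then gives
\begin{equation}\label{eq:crude}
\omega(t)\le\chi\int_{-2}^{-1}w_1\le\chi D\le e^D\qquad\text{for }t\in[-1,1].
\end{equation}

Choose $k_0$ with $w_{k_0}(1)=K$. Let $p\ge0$ solve the adjoint equation $p'=-A^{\top}p$ on $[0,1]$, with $p_{k_0}(1)=1/f_{k_0}(1)$ and $p_k(1)=0$ for $k\ne k_0$. Set
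\[
\mu_k:=p_kf_k,\qquad q_{kj}:=\beta_{kj}s_jf_j/f_k .
\]
Then $\mu_j'=\sum_k(\mu_jq_{jk}-\mu_kq_{kj})$, so $\mu(t)$ is a probability vector. We write $\mu_t(\Omega):=\sum_{k\in\Omega}\mu_k(t)$. For any $C^1$ vector function $\phi$,
\begin{equation}\label{eq:test}
\frac d{dt}\sum_k\mu_k\phi_k=\sum_k\mu_k\phi_k'-\sum_{k,j}\mu_kq_{kj}(\phi_j-\phi_k).
\end{equation}
One may think of $\mu$ as the law of a chain of infections traced backwards from group $k_0$. Finally, we put
\[
\psi_k(t):=\min\{w_k(t)/K,\,1\}.
\]

\begin{lemma}\label{lem:entropy}
The following estimates hold.
\begin{enumerate}
\item $\mu_t(\{k:\psi_k(t)\ge1/4\})\ge3/4$ for every $t\in[0,1]$.
\item For every $r\in[0,1]$,
\[
\int_0^1\sum_{k,j}\mu_k(t)q_{kj}(t)\big(\psi_j(t-r)-\psi_k(t-r)\big)^2dt\le144D .
\]
\item There is a constant positive matrix $\bar q$, with cross ratio $\chi$ and all row sums equal to $\gamma+D$, such that
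\[
\int_0^1\mathcal H(t)\,dt\le3D,\qquad\text{where }\ \mathcal H:=\sum_{k,j}\mu_k\big(\sqrt{\bar q_{kj}}-\sqrt{q_{kj}}\big)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be a positive $C^1$ supersolution and $\xi_k:=\log(z_k/f_k)$. Then $\xi_k'\ge\sum_jq_{kj}(e^{\xi_j-\xi_k}-1)$. Using \eqref{eq:test} and the inequality $e^y-1-y\ge\frac13\min\{1,y^2\}$, we obtain
\begin{equation}\label{eq:gre}
\frac d{dt}\sum_k\mu_ke^{\xi_k}\ge0,\qquad
\frac d{dt}\sum_k\mu_k\xi_k\ge\frac13\sum_{k,j}\mu_kq_{kj}\min\{1,(\xi_j-\xi_k)^2\}.
\end{equation}
For $z=u$, the first inequality gives $\sum_k\mu_k/w_k\le1/K$. Markov's inequality then proves (1).

To prove (2), take the supersolutions $z^1:=u(\cdot-r)$ and $z^2:=z^1+f(\cdot-r)/K$, and let $\xi^1,\xi^2$ be the corresponding logarithms. By slowness and \eqref{eq:crude}, both satisfy
\[
e^{\xi_k(0)}\ge\frac{u_k(-r)}{f_k(0)}\ge e^{-2D}\quad\text{for all }k,
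\qquad
e^{\xi_{k_0}(1)}\le\frac{1+e^D/K}{K}\le e^D .
\]
By \eqref{eq:gre}, both therefore satisfy $\int_0^1\sum_{k,j}\mu_kq_{kj}\min\{1,(\xi_j-\xi_k)^2\}\,dt\le9D$. Now $\psi_k(t-r)$ is the image of $\xi_k^2(t)-\xi_k^1(t)$ under the $2$-Lipschitz map $y\mapsto\min\{e^y-1,1\}$, and it lies in $[0,1]$. Hence
\[
\big(\psi_j(t-r)-\psi_k(t-r)\big)^2\le8\sum_{l=1,2}\min\{1,(\xi^l_j(t)-\xi^l_k(t))^2\},
\]
and (2) follows.

To prove (3), let $g$ be a positive right Perron eigenvector of $\beta S(0)$. It lies in $\beta\R^n_+$, so we can normalize it to have $f(0)\le g\le\chi f(0)$. By Lemma \ref{lem:basic}(3) on $[-2,0]$, its eigenvalue is at most $\gamma+D$. Thus, for some $\varkappa\ge1$, the matrix
\[
\bar q_{kj}:=\varkappa\,\beta_{kj}s_j(0)g_j/g_k
\]
has row sums $\gamma+D$. Its cross ratio is that of $\beta$. The functions $\eta_k(t):=\log(g_k/f_k(t))+Dt$ satisfy, on $[0,1]$,
\[
\eta_k'=\sum_j(\bar q_{kj}-q_{kj}),\qquad
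\eta_j-\eta_k\le\log\frac{\bar q_{kj}}{q_{kj}}\le2\Big(\sqrt{\bar q_{kj}/q_{kj}}-1\Big),
\]
where we used $s_j(t)\le s_j(0)$. By \eqref{eq:test}, $\frac d{dt}\sum_k\mu_k\eta_k\ge\mathcal H$. To conclude, note that $\eta(0)\ge0$. Moreover $\eta_{k_0}(1)\le3D$, because $f_{k_0}(0)\le e^Du_{k_0}(1)\le e^Df_{k_0}(1)$.
\end{proof}

\subsection{Flux across level sets}
We now freeze $\psi$ at a time $\tau$ and follow $\mu$ as it crosses the level sets of $\psi(\tau)$. Set
\[
R:=512D/K,\qquad\delta:=1200DR,\qquad\eps:=640\,\delta .
\]
Both $\delta$ and $\eps$ are constant multiples of $D^2/K$. By \eqref{eq:large} we may assume that $\eps\le1/16$, which also gives $R\le1/2$ and $\delta\le1/40$. For $\tau\in[0,\frac12]$, $x\in[\frac18,\frac14]$ and sets of groups $U,U'$, define
\begin{gather*}
E_\tau:=\{j:\psi_j(\tau)\ge\tfrac1{32}\},\qquad U_{\tau,x}:=\{j:|\psi_j(\tau)-x|\le\eps\},\\
Q^\tau_{kj}:=\bar q_{kj}\int_\tau^{\tau+R}\mu_k(t)\,dt,\qquad Q^\tau(U,U'):=\sum_{k\in U,\,j\in U'}Q^\tau_{kj}.
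\end{gather*}
We have $\psi_j(\tau)\ge\frac1{16}$ for $j\in U_{\tau,x}$, so $U_{\tau,x}\subseteq E_\tau$. Since $\int_{-2}^1w_j\le D$, every group $j$ satisfies
\begin{equation}\label{eq:overlap}
\big|\{\tau:j\in E_\tau\}\big|\le\frac{32D}K,\qquad
\big|\{(\tau,x):j\in U_{\tau,x}\}\big|\le\frac{64\eps D}K\le\frac{CD^3}{K^2},
\end{equation}
where $|\cdot|$ is Lebesgue measure.

\begin{lemma}\label{lem:flux}
There is a set $\cG\subseteq[0,\frac12]$ with $|\cG|\ge\frac14$ such that, for $\tau\in\cG$,
\begin{equation}\label{eq:moments}
\sum_{k,j}Q^\tau_{kj}\big(\psi_j(\tau)-\psi_k(\tau)\big)^2\le2\delta,\qquad
\sum_{k,j}Q^\tau_{kj}\big|\psi_j(\tau)-\psi_k(\tau)\big|\ge\frac1{80}.
\end{equation}
Moreover, the set
\[
\cZ:=\big\{(\tau,x)\in\cG\times[\tfrac18,\tfrac14]\ :\ Q^\tau(U_{\tau,x},U_{\tau,x})\ge\tfrac1{20}\big\}
\]
has measure at least $\frac1{64}$.
\end{lemma}

\begin{proof}
Let
\[
\mathcal E(\tau):=\int_\tau^{\tau+R}\Big[\mathcal H(t)+\sum_{k,j}\mu_k(t)q_{kj}(t)\big(\psi_j(\tau)-\psi_k(\tau)\big)^2\Big]dt .
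\]
Substituting $\tau=t-r$ and using Lemma \ref{lem:entropy}(2) and (3), we get $\int_0^{1/2}\mathcal E\le147DR$. So $\mathcal E>\delta$ on a set of measure at most $\frac18$.

By \eqref{eq:overlap}, $\int_0^{1/2}\int_0^1\mu_t(E_\tau)\,dt\,d\tau\le32D/K=R/16$. So the $\tau$ for which $\mu_t(E_\tau)>\frac12$ for all $t\in[\tau,\tau+R]$ also form a set of measure at most $\frac18$. Let $\cG$ be the complement in $[0,\frac12]$ of these two sets, and fix $\tau\in\cG$.

We use the entrywise inequalities
\[
\bar q\le2q+2(\sqrt{\bar q}-\sqrt q)^2,\qquad q\le2\bar q+2(\sqrt{\bar q}-\sqrt q)^2 .
\]
The first one and $\mathcal E(\tau)\le\delta$ give the first estimate in \eqref{eq:moments}.

For $x\in[\frac18,\frac14]$ let $\Omega_x:=\{j:\psi_j(\tau)\ge x\}\subseteq E_\tau$. By Lemma \ref{lem:entropy}(1), $\mu_\tau(\Omega_x)\ge\frac34$. On the other hand, $\mu_t(\Omega_x)\le\frac12$ for some $t\in[\tau,\tau+R]$. Applying \eqref{eq:test} to the indicator of $\Omega_x$ gives
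\[
\frac14\le\int_\tau^{\tau+R}\sum_{k\notin\Omega_x,\,j\in\Omega_x}\mu_kq_{kj}\,dt\le2Q^\tau(\Omega_x^c,\Omega_x)+2\delta .
\]
Hence $Q^\tau(\Omega_x^c,\Omega_x)\ge\frac1{10}$. A pair $(k,j)$ contributes to this sum exactly when $\psi_k(\tau)<x\le\psi_j(\tau)$, so integration in $x$ gives the second estimate in \eqref{eq:moments}.

By the first estimate, the contribution of the pairs with $\psi_j(\tau)-\psi_k(\tau)>\eps$ has integral in $x$ at most $2\delta/\eps=\frac1{320}$. It therefore exceeds $\frac1{20}$ on a set of measure at most $\frac1{16}$. For all other $x\in[\frac18,\frac14]$, the remaining pairs contribute at least $\frac1{20}$, and both members of each such pair lie in $U_{\tau,x}$. Thus $|\cZ|\ge\frac14\cdot\frac1{16}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We prove the three bounds separately.

\emph{The number of groups.} For $\zeta\in\cZ$ the set $U_\zeta$ is nonempty. Summing \eqref{eq:overlap} over $j$ gives $K^2\le CD^3n$.

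\emph{The length of the interval.} The entries of $Q^\tau$ sum to $(\gamma+D)R$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $80^{-2}\le2\delta(\gamma+D)R$. Hence $K^2\le CD^4(1+\gamma)$, where $\gamma$ is the rescaled recovery rate.

\emph{The cross ratio.} Let $\zeta=(\tau,x)\in\cZ$. By \eqref{eq:overlap},
\[
\int_0^{1/2}Q^\tau(U_\zeta,U_\zeta\cap E_{\tau'})\,d\tau'\le\frac{32D}K\,Q^\tau(U_\zeta,U_\zeta).
\]
So $Q^\tau(U_\zeta,U_\zeta\setminus E_{\tau'})\ge\frac1{40}$ for all $\tau'$ outside a set of measure at most $64D/K$. By \eqref{eq:large} and $|\cZ|\ge\frac1{64}$, the pairs $\zeta=(\tau,x)$, $\zeta'=(\tau',x')$ satisfying both
\begin{equation}\label{eq:pairs}
Q^\tau(U_\zeta,U_\zeta\setminus E_{\tau'})\ge\tfrac1{40}\quad\text{and}\quad Q^{\tau'}(U_{\zeta'},U_{\zeta'}\setminus E_\tau)\ge\tfrac1{40}
\end{equation}
fill at least half of $\cZ\times\cZ$. Define
\[
X(\zeta,\zeta'):=Q^\tau(U_\zeta,U_{\zeta'}\setminus E_\tau).
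\]
Since $\bar q$ is constant in time and has cross ratio $\chi$, we have $Q^\tau_{kj}Q^{\tau'}_{k'j'}\le\chi\,Q^\tau_{kj'}Q^{\tau'}_{k'j}$. Sum this over
\[
k\in U_\zeta,\qquad j\in U_\zeta\setminus E_{\tau'},\qquad k'\in U_{\zeta'},\qquad j'\in U_{\zeta'}\setminus E_\tau .
\]
Under \eqref{eq:pairs} the result is $40^{-2}\le\chi X(\zeta,\zeta')X(\zeta',\zeta)$, which implies $X(\zeta,\zeta')+X(\zeta',\zeta)\ge1/(20\sqrt\chi)$. By symmetry,
\begin{equation}\label{eq:Xlow}
\iint_{\cZ\times\cZ}X\ge c\,\chi^{-1/2}.
\end{equation}

We now bound the same integral from above. Fix $\tau\in\cG$. A term $Q^\tau_{kj}$ occurs in $X(\zeta,\zeta')$ only if $\psi_k(\tau)\ge\frac1{16}$ and $\psi_j(\tau)<\frac1{32}$. By \eqref{eq:moments}, all such terms together amount to at most $32^2\cdot2\delta$. Each of them occurs for a set of $x$ of measure at most $2\eps$ and, by \eqref{eq:overlap}, for a set of $\zeta'$ of measure at most $CD^3/K^2$. Therefore
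\[
\iint_{\cZ\times\cZ}X\le C\,\delta\,\eps\,\frac{D^3}{K^2}\le\frac{CD^7}{K^4}.
\]
Comparison with \eqref{eq:Xlow} yields $K\le CD^{7/4}\chi^{1/8}$. Returning to the original time variable completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For finite $T$, the general bound follows from Lemma \ref{lem:red} and Proposition \ref{prop:key}. The case $T=\infty$ follows by letting $T\to\infty$.

Suppose that $\chi=1$. Then $u$ and $\tilde u$ move along the same ray, so $\tilde u(t)=u(\vartheta(t))$ for an increasing $C^1$ function with $\vartheta(t)\le t$. Lemma \ref{lem:comp} gives $\tilde s_k(\tau)\le s_k(\vartheta(\tau))$, and $\vartheta(t)-\vartheta(\tau)\le t-\tau$ for $\tau\le t$. Hence
\[
\tilde i_k(t)\le e^{-\gamma\vartheta(t)}i_k(0)+\int_0^te^{-\gamma(\vartheta(t)-\vartheta(\tau))}(s_kf_k)(\vartheta(\tau))\,\vartheta'(\tau)\,d\tau=i_k(\vartheta(t)),
\]
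and $P_T(\tilde v)\le P_T(v)$.
\end{proof}

\section{An epidemic in which every early campaign fails}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. Small \emph{carrier} groups produce a weak, slowly varying background force of infection and two sharp pulses. The pulses act on two families of large \emph{communities}. Under the delayed campaign, the first family is exhausted gradually before its pulse arrives, and the second pulse is too weak to matter. Under any early campaign, some community meets a strong pulse while a fixed fraction of it is still susceptible.

\subsection{Construction}
Let $m$ be large and put
\[
\gamma:=1,\qquad\ell:=\log m,\qquad\alpha:=2\ell/m,\qquad v_M:=\alpha/m .
\]
The carriers are labelled $0,1,\dots,2m$ and $*$. The communities are labelled $(\kappa,h)$ with $h$ an integer, where either $\kappa=1$ and $\ell\le h\le1.8\ell$, or $\kappa=2$ and $3.5\ell\le h\le4\ell$. Thus $n\le3m$.

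Let $L$ be the matrix whose only nonzero entries are
\[
L_{k+1,k}=1\ \ (0\le k<2m),\qquad L_{*,*}=1,\qquad L_{(\kappa,h),\,\kappa m}=L_{(\kappa,h),\,*}=1 .
\]
Set $W_{kj}:=L_{kj}+m^{-2}$ and $\beta_{kj}:=a_kW_{kj}b_j$. For a small parameter $\eps>0$, we choose
\[
(a_k,\,b_k,\,s_k(0)):=
\begin{cases}
(\eps,\ \eps^{-2},\ e^{\alpha}\eps)&\text{if $k$ is a carrier},\\
(e^{-h},\ \eps,\ 1)&\text{if }k=(\kappa,h).
\end{cases}
\]
The cross ratio of $\beta$ is that of $W$, so $\chi\le(1+m^2)^2$. Initially $i_0(0)=\eps^2$, $i_*(0)=\eps^2/m$, and no other group is infected. The total population can be normalized to $1$ at the end, by dividing the states and $i_M$ by a constant and multiplying $\beta$ by it.

For the carriers we use the variables $s_k/\eps$ and $y_k:=i_k/\eps^2$. In these variables the system is polynomial in $\eps$. By Gr\"onwall's inequality, its solutions converge as $\eps\to0$ to those of the system with $\eps=0$, uniformly on bounded time intervals and uniformly in $v\in\cV$. We first study this limit system.

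Let $W_0$ and $L_0$ be the carrier blocks of $W$ and $L$. In the limit, $y'=e^{\alpha-V}W_0y-y$, so that
\[
y(t)=e^{H(t)}z(\theta(t)),\qquad\theta(t):=\int_0^te^{\alpha-V},\qquad H(t):=\theta(t)-t,
\]
where $z'=W_0z-z$ and $z(0)=y(0)$. The force of infection on a community is
\begin{equation}\label{eq:force}
f_{(\kappa,h)}(t)=e^{H(t)-h}\varphi_\kappa(\theta(t)),\qquad\varphi_\kappa:=z_{\kappa m}+z_*+m^{-2}\sum_kz_k .
\end{equation}

The rows and columns of $L_0$ have sums at most $1$. The columns of $W_0$ thus have sums at most $1+3/m$, and $\sum_kz_k\le C$ on $[0,4m]$. The solution of $\bar z'=L_0\bar z-\bar z$ with $\bar z(0)=z(0)$ is
\[
\bar z_k(\theta)=\pi_k(\theta):=e^{-\theta}\theta^k/k!\quad(0\le k\le 2m),\qquad\bar z_*=1/m .
\]
By variation of constants, $\bar z_k\le z_k\le\bar z_k+C\theta/m^2$ on $[0,4m]$ for every carrier $k$. Consequently,
\begin{equation}\label{eq:phi}
\pi_{\kappa m}+\frac1m\le\varphi_\kappa\le\pi_{\kappa m}+\frac Cm\qquad\text{on }[0,4m].
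\end{equation}
For $t\le3m$ we have $|\alpha-V|\le2\alpha$. Therefore, uniformly in such $t$ and in $v$, as $m\to\infty$,
\begin{equation}\label{eq:H}
|H'(t)|\le3\alpha,\qquad\theta(t)\le4m,\qquad H(t)=\alpha t-\int_0^tV+o(1).
\end{equation}

\subsection{Early and delayed campaigns}

\begin{lemma}\label{lem:early}
In the limit system, under every early campaign, some community has prevalence at least $c/\sqrt m$ at some time in $[0,2m]$. If $t_\star\ge m/8$, this community can be taken in the first family.
\end{lemma}

\begin{proof}
If $t_\star\ge m/8$, take $\kappa=1$; in this case $\frac{15}{64}\ell\le\int_0^mV\le\ell$. If $t_\star<m/8$, take $\kappa=2$; in this case $0\le\int_0^{2m}V\le\ell/2$. In both cases $V\le\alpha$ on $[0,\kappa m]$, so $\theta'\ge1$ and $H$ is nondecreasing on that interval.

Define $t_\kappa\le\kappa m$ by $\theta(t_\kappa)=\kappa m$. By \eqref{eq:H}, $\kappa m-t_\kappa\le C\ell$ and
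\[
H(t_\kappa)=2\kappa\ell-\int_0^{\kappa m}V+o(1).
\]
Hence there is a community $(\kappa,h)$ with $|H(t_\kappa)-h|\le2$. By \eqref{eq:force} and \eqref{eq:phi}, its exposure at time $t_\kappa$ is at most $e^2\int_0^{\kappa m}\varphi_\kappa\le C$. So its susceptible mass is at least $c$ on $[0,t_\kappa]$.

On $[t_\kappa-1,t_\kappa]$ we have $\kappa m-2\le\theta\le\kappa m$ and $H\ge h-3$. Stirling's formula gives $\pi_{\kappa m}(\theta)\ge c/\sqrt m$ there. The incidence in the community is therefore at least $c/\sqrt m$ on this interval, and so $i_{(\kappa,h)}(t_\kappa)\ge c/\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:late}
In the limit system, the following statements hold.
\begin{enumerate}
\item If $v=0$ on $[0,m]$, the total prevalence of the first family never exceeds $C\ell/m$, and its total susceptible mass at time $m$ is at most $1/m$.
\item If $v=\hat v$, the total prevalence of the second family never exceeds $C/m$.
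\end{enumerate}
\end{lemma}

\begin{proof}
(1) On $[0,m]$ we have $H(t)=\nu t$, where $\nu:=e^\alpha-1\in[\alpha,2\alpha]$. Let $t\le0.95m$. Then $\theta\le0.96m$, so $\pi_m(\theta)\le(0.96\,e^{0.04})^m\le1/m$ for large $m$. Put $x_h(t):=e^{\nu t-h}/(m\nu)$. By \eqref{eq:force} and \eqref{eq:phi},
\[
\nu x_h\le f_{(1,h)}\le C\nu x_h,\qquad u_{(1,h)}\ge x_h-1 .
\]
The numbers $x_h$ form a geometric progression of ratio $1/e$. Thus the total incidence in the family is at most $C\nu\sum_hx_he^{-x_h}\le C\nu$. Since $\gamma=1$, the same bound holds for its prevalence on $[0,0.95m]$.

At $t=0.95m$ we have $\nu t\ge1.9\ell$, so $x_h\ge m^{0.1}/(4\ell)$ for every $h\le1.8\ell$. The remaining susceptible mass of the family is then at most $1/m$, and it can add no more than this to the prevalence later.

(2) By \eqref{eq:H}, $H(m\tau)=\ell\,[2\tau-((\tau-1)^+)^2]+o(1)$ for $\tau\in[0,3]$. So $e^H\le Cm^3$ on $[0,3m]$, and $e^{H(3m)}\le Cm^2$. We also have $\pi_{2m}\le m^{-1/2}$ and $\sum_{h\ge3.5\ell}e^{-h}\le2m^{-7/2}$. It follows that $\sum_hf_{(2,h)}\le C/m$ on $[0,3m]$.

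For $t\ge3m$ we have $V\ge2\alpha$, so $e^{\alpha-V}(1+3/m)\le1$. Hence $\sum_ky_k$ is nonincreasing from then on, and it stays below $Cm^2$. This gives $\sum_hf_{(2,h)}\le Cm^{-3/2}$ for $t\ge3m$. The total incidence of the family is thus at most $C/m$ at all times, and so is its prevalence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a large $m$. Under $\hat v$ we have $V\to\infty$. So there is a time $T'$, independent of $\eps$, at which the communities have total susceptible mass at most $1/m$. After $T'$, their total prevalence exceeds its value at $T'$ by at most $1/m$. On $[0,T']$ the solution converges to that of the limit system, and the total mass of the carriers tends to $0$ with $\eps$. By Lemma \ref{lem:late}, for small $\eps$,
\[
P_\infty(\hat v)\le i_M:=C\ell/m .
\]
The convergence on $[0,2m]$ is uniform in the control. By Lemma \ref{lem:early}, for small $\eps$, every early campaign has $P_{2m}\ge c/\sqrt m$. This proves (A).

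For (B), delete the second family, which does not affect the other groups in the limit system. Lemma \ref{lem:late}(1) and the same argument with $T'=m$ give $P_\infty(0)\le C\ell/m$ for small $\eps$. Lemma \ref{lem:early} with $t_\star=\infty$ gives $P_{2m}(v_M)\ge c/\sqrt m$.
\end{proof}

\begin{remark}
The example is a worst case. It is nearly critical, its groups have very unequal sizes, and transmission along the chain is directed. Statement (A) concerns one rate $v$ for all groups, as in \eqref{eq:SIR}. It makes no claim about campaigns with a separate switching time for each group.
\end{remark}

\section{Conclusions}

For multi-group SIR epidemics with a positive transmission matrix and a common recovery rate, we have obtained the following picture.
\begin{itemize}
\item If the matrix has rank one, nothing is lost by restricting to early campaigns, and the two viability statements of \cite{DFG} recalled in the introduction remain true.
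\item For general matrices, a problem can be feasible although no early campaign is. Every feasible policy must then hold back vaccination at some time and use it later.
\item In the worst case, the factor of extra capacity that restores these conclusions is $\min\{\chi^{1/8},n^{1/2},(1+\gamma T)^{1/2}\}$, up to powers of $\log\chi$. We have not determined the optimal power of the logarithm.
\end{itemize}

\end{document}
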